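\documentclass[12pt]{amsart}
\usepackage{amssymb,mathtools}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\mk}{MK}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\side}{side}
\DeclareMathOperator{\dive}{div}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\B{\mathbb{B}}
\def\E{\mathcal{E}}
\def\M{\mathcal{M}}
\def\one{\mathbf{1}}
\renewcommand{\S}{\mathbb{S}}
\numberwithin{equation}{section}

\begin{document}
\title[Optimal directions for the sliced distance]{The optimal number of directions for the sliced Monge--Kantorovich distance,\\ via equal area partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
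\keywords{optimal transport, sliced Wasserstein distance, partitions of the sphere, quadrature}
\subjclass[2020]{41A55, 49Q22, 41A46}

\begin{abstract}
We determine how well one fixed set of $L$ directions can approximate the squared quadratic sliced Monge--Kantorovich distance, simultaneously for all pairs of probability measures on the unit ball of $\R^n$. For $n\geq5$ the least possible error is $L^{-\beta_n+o(1)}$, where $\beta_n=\frac12+\frac1{n-1}+\frac1{n(n-1)}$. It is attained by taking one direction from each set of an equal area partition of the sphere. For $n=3$ and $n=4$ we obtain upper and lower bounds whose exponents differ by $1/24$ and $1/60$.
\end{abstract}
\maketitle

\section{Introduction}
In this paper, we find the optimal exponent for approximating the quadratic sliced Monge--Kantorovich (or sliced Wasserstein) distance on $\R^n$, $n\geq 5$, by finitely many projections that do not depend on the measures being compared. The upper bound comes from an equal area partition of the sphere $\S^{n-1}$, and the lower bound holds for all choices of directions and nonnegative weights.

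Recall that the squared sliced distance, introduced in \cite{RPDB}, is the average over $\omega\in\S^{n-1}$ of the transport cost between the projections of two measures in the direction $\omega$. In computations this average is replaced by a finite sum. When the sum is minimized with the directions held fixed, the measures depend on the directions, so an error bound is needed that holds for all measures at once.

Kitagawa and Takatsu \cite[Corollary 3.2]{KT} obtained such a bound from equal area partitions, in terms of the diameters of the partition sets. With $L$ sets their estimate can give at best the order $L^{-1/(n-1)}$. Most other work concerns one given pair of measures. There, independent directions give the order $L^{-1/2}$ \cite{Nad,Nie}, and spherical harmonics used as control variates give essentially $L^{-1/2-1/(2(n-1))}$ \cite{LDPSZ}. Nearest neighbor control variates give $L^{-1/2-1/d}$ for a Lipschitz integrand in $d$ variables \cite{LPSZ}. Quasi-Monte Carlo and repulsive point sets are studied in \cite{NBH,SDT,PBD}. Tanguy, Flamary, and Delon \cite{TFD} prove a uniform central limit theorem over configurations with a fixed number of atoms. The integrand is also semiconcave, but for general convex functions the best worst case error is of order $L^{-2/(n-1)}$ \cite{KNP}. The exponent found below is larger than all of these.

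We fix some notation. Let $n\geq3$, let $\B$ be the closed unit ball of $\R^n$, and let $\mathcal P(\B)$ be the set of Borel probability measures on $\B$. The uniform probability measure on $\S^{n-1}$ is $\sigma_{n-1}$, and $R^\omega(x):=\langle x,\omega\rangle$. We write $\mk_2^\R$ for the quadratic Monge--Kantorovich distance on the line, which is the $L^2(0,1)$ distance between quantile functions. The letters $C,c$ denote positive constants that depend only on $n$ unless stated otherwise, and $A\lesssim B$ means $A\leq CB$.

\begin{definition}
For a Borel probability measure $\tau$ on $\S^{n-1}$ and $\mu,\nu\in\mathcal P(\B)$, set
\[
\mk_\tau(\mu,\nu):=\left(\int_{\S^{n-1}}\mk_2^\R(R^\omega_\sharp\mu,R^\omega_\sharp\nu)^2\,d\tau(\omega)\right)^{\frac12}.
\]
The \emph{sliced Monge--Kantorovich distance} is $\mk_{2,2}:=\mk_{\sigma_{n-1}}$, and the \emph{worst case error} of $\tau$ is
\[
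\E(\tau):=\sup_{\mu,\nu\in\mathcal P(\B)}\left|\mk_\tau(\mu,\nu)^2-\mk_{2,2}(\mu,\nu)^2\right|.
\]
\end{definition}
Our results are stated in terms of the exponent
\[
\beta_n:=\frac12+\frac1{n-1}+\frac1{n(n-1)}=\frac{n^2+n+2}{2n(n-1)}.
\]
\begin{theorem}\label{thm: upper}
Let $k\in\mathbb N$ and $L=2nk^{n-1}$. There are an equal area partition $\{D_l\}_{l=1}^L$ of $\S^{n-1}$ into sets of diameter at most $CL^{-1/(n-1)}$, and random points $\omega_l$ uniformly distributed on $D_l$, such that with probability at least $1-1/L$,
\[
\E\left(\frac1L\sum_{l=1}^L\delta_{\omega_l}\right)\leq C(\log L)^C\cdot
\begin{dcases}
L^{-\beta_n},&\text{if }n\geq5,\\
L^{-\frac12-\frac1{n-1}-\frac1{(n+1)(n-1)}},&\text{if }n=3,4.
\end{dcases}
\]
\end{theorem}
The second result shows that the exponent $\beta_n$ cannot be improved.
\begin{theorem}\label{thm: lower}
For every $n\geq3$ and $\eta>0$ there is $c_{n,\eta}>0$ such that every probability measure $\tau$ supported on at most $L$ points of $\S^{n-1}$ satisfies
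\[
\E(\tau)\geq c_{n,\eta}L^{-\beta_n-\eta}.
\]
\end{theorem}
Together, the two theorems give the following.
\begin{corollary}
Let $n\geq5$. As $\varepsilon\to0$, the least number of atoms of a probability measure $\tau$ with $\E(\tau)\leq\varepsilon$ is
\[
\varepsilon^{-\frac{2n(n-1)}{n^2+n+2}+o(1)}.
\]
\end{corollary}
\begin{remark}
The points in Theorem~\ref{thm: upper} are explicit. They are obtained by antithetic stratified sampling, in the sense of Haber \cite{Haber}, on the cubed sphere. If $\mu$ minimizes $\mk_\tau(\cdot,\nu)$ over an arbitrary subset of $\mathcal P(\B)$, then $\mk_{2,2}(\mu,\nu)^2$ is within $2\E(\tau)$ of its infimum over that subset, whatever the number of atoms of $\mu$ and $\nu$.
\end{remark}
\begin{remark}
We do not determine the exponent for $n=3$, where it lies in $[9/8,7/6]$, or for $n=4$, where it lies in $[9/10,11/12]$. Also, \cite{KT} treats general powers and unbounded supports, while we treat only the squared quadratic distance on a ball.
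\end{remark}
\begin{remark}
We reduce the problem to the mean deviation of a projection from its median. Classes of this kind without the median are support functions of zonoids, and our use of random sampling together with exactly recorded half-spaces goes back to that theory \cite{BLM,Mat96}. The median brings in the halving hyperplanes of a measure. They are indexed by $n-1$ parameters, but it is not known that they have the complexity of an $(n-1)$-parameter family; this is the halving hyperplane problem of discrete geometry. We avoid that problem by showing that where the halving half-space changes quickly, the projected measure usually has no gap at its median, so the median is stable.
\end{remark}

\section{Reduction to medians of projections}
From now on $d:=n-1$ and $\Omega:=[-1,1]^d$. For $\xi\in\R^d$ and $x=(x',x_n)\in\R^d\times\R$, set
\[
\ell_\xi(x):=\langle x',\xi\rangle+x_n,\qquad \omega(\xi):=\frac{(\xi,1)}{\sqrt{1+|\xi|^2}},
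\]
and $f_{\mu,\nu}(\xi):=\mk_2^\R((\ell_\xi)_\sharp\mu,(\ell_\xi)_\sharp\nu)^2$. By homogeneity,
\begin{equation}\label{eqn: chart}
\mk_2^\R\left(R^{\pm\omega(\xi)}_\sharp\mu,R^{\pm\omega(\xi)}_\sharp\nu\right)^2=\frac{f_{\mu,\nu}(\xi)}{1+|\xi|^2}.
\end{equation}
For a compactly supported positive measure $m$ of total mass $|m|$, define
\begin{equation}\label{eqn: h}
h_m(\xi):=\min_{s\in\R}\int|\ell_\xi-s|\,dm=\int_\R\min\{F(s),|m|-F(s)\}\,ds,
\end{equation}
where $F(s):=m\{\ell_\xi\leq s\}$. The minimum is attained at any median. The function $h_m$ is convex and is unchanged by translating $m$. It is multiplied by $\lambda>0$ when $m$ is dilated by $\lambda$ or multiplied by $\lambda$.

\begin{lemma}\label{lem: reduction}
Let $\mu,\nu\in\mathcal P(\B)$.
\begin{enumerate}
\item On $\Omega$, the function $f_{\mu,\nu}$ is a signed mixture, of total weight at most $C$, of functions $h_m$ with $m$ a probability measure on $[0,1)^n$.
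\item If $\nu_0:=\frac12(\delta_{e_n}+\delta_{-e_n})$, then $2h_\mu=f_{\mu,\delta_0}+f_{\delta_0,\nu_0}-f_{\mu,\nu_0}$ on $\R^d$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $X,Y$ be the quantile functions of $(\ell_\xi)_\sharp\mu$ and $(\ell_\xi)_\sharp\nu$, and let $a\in\R$. Since $X$ is nondecreasing and $a-Y$ is nonincreasing, the closed intervals with endpoints $X(u)$ and $a-Y(u)$ intersect pairwise. Hence they have a common point, and
\[
\int_0^1|X+Y-a|\,du=\min_{s\in\R}\int_0^1\left(|X-s|+|a-Y-s|\right)du=h_{m_a}(\xi),
\]
where $m_a$ is the sum of $\mu$ and the image of $\nu$ under $y\mapsto ae_n-y$. For $\xi\in\Omega$ we have $|X+Y|\leq A:=2\sqrt n$. Since $z^2=\int_{-A}^A|z-a|\,da-A^2$ for $|z|\leq A$,
\[
\int_0^1(X+Y)^2du=\int_{-A}^Ah_{m_a}(\xi)\,da-A^2h_{\nu_0}(\xi),
\]
where we used $h_{\nu_0}\equiv1$. Taking one measure to be $\delta_0$ gives similar formulas for $\int X^2$ and $\int Y^2$. Now (1) follows from $(X-Y)^2=2X^2+2Y^2-(X+Y)^2$ after translating and rescaling. For (2), expand the square in $f_{\mu,\nu_0}(\xi)=\int_0^1(X(u)-\sgn(u-\frac12))^2du$.
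\end{proof}

\section{An entropy estimate}
We first recall Bernstein's inequality.
\begin{theorem}[see {\cite[Chapter 2]{BLMas}}]\label{Bernstein}
Let $Y_1,\dots,Y_N$ be independent and centered, with $|Y_j|\leq B$ and $N^{-1}\sum_j\mathbb EY_j^2\leq v$. For $\lambda>0$, with probability at least $1-2e^{-\lambda}$,
\[
\Bigl|\frac1N\sum_{j=1}^NY_j\Bigr|\leq\sqrt{\frac{2v\lambda}N}+\frac{B\lambda}N.
\]
\end{theorem}
Fix a large integer $N$, and write $A\lessapprox B$ if $A\leq C(\log N)^CB$. Let $\M$ be the set of probability measures on $[0,1)^n$ with density at most $N^{2n}$. In this section subsets of $\R^n$ are understood to be intersected with $[0,1)^n$. A \emph{dyadic} number is an integer power of $2$. We fix a dyadic $C_1\geq2n$ and call the dyadic numbers in $[N^{-3},4C_1]$ \emph{scales}. There are $O(\log N)$ scales. We also fix a dyadic $\theta\leq1$ with $\theta^{-d}\leq N$, and set
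\[
M:=\theta^{-d},\qquad \epsilon:=\sqrt{\theta/M}=M^{-\frac12-\frac1{2d}},\qquad q:=\frac{2d}{d-1}.
\]
Note that $1/M\leq\epsilon\leq M^{-1/2}\leq\theta$. The goal of this section is the following estimate.

\begin{proposition}\label{prop: entropy}
The set $\M$ can be divided into at most $\exp(CM(\log N)^C)$ classes such that any $m,\tilde m$ in the same class satisfy
\begin{align}
\|h_m-h_{\tilde m}\|_{W^{1,\infty}(\Omega)}&\lessapprox M^{-\frac12-\frac1{2n}},\label{eqn: sup}\\
\|h_m-h_{\tilde m}\|_{W^{1,q}(\Omega)}&\lessapprox M^{-\frac12-\frac1{2d}}\qquad\text{if }n\geq5.\label{eqn: Lq}
\end{align}
\end{proposition}

For $m\in\M$ and $\xi\in\Omega$, let $t(\xi)$ be the smallest $t$ with $m\{\ell_\xi\leq t\}=1/2$, and define
\begin{gather*}
H_\xi:=\{\ell_\xi>t(\xi)\},\qquad \chi_\xi:=2\cdot\one_{H_\xi}-1,\qquad T_\xi(w):=\{|\ell_\xi-t(\xi)|\leq w\},\\
T^+_\xi(w):=T_\xi(w)\cap H_\xi,\qquad T^-_\xi(w):=T_\xi(w)\setminus H_\xi,\\
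S_\xi(w):=\min_{z\in\R^d}\int_{T_\xi(w)}|x'-z|^2\,dm(x).
\end{gather*}
Since $\int\chi_\xi\,dm=0$, we have $h_m(\xi')\geq\int\ell_{\xi'}\chi_\xi\,dm$, with equality for $\xi'=\xi$. Thus
\[
\nabla h_m(\xi):=\int x'\chi_\xi\,dm
\]
is a subgradient of $h_m$, and it is the gradient almost everywhere. If $|\xi-\xi'|_\infty\leq b$, then $|\ell_\xi-\ell_{\xi'}|$ and $|t(\xi)-t(\xi')|$ are at most $db$, so
\begin{equation}\label{eqn: lip}
H_\xi\triangle H_{\xi'}\subset T_\xi(C_1b),\qquad T_\xi(w)\subset T_{\xi'}(w+C_1b).
\end{equation}

The maximal dyadic subcubes $Q$ of $[0,1)^n$ with $m(Q)\leq1/M$ form a partition of $[0,1)^n$, and their side lengths are scales. Let $m_r$ be the restriction of $m$ to the union of those with side length $r$. There are at most $2^nM$ of them, since their parents have mass greater than $1/M$. We have $m=\sum_rm_r$ and
\begin{equation}\label{eqn: balls}
m_r(B(x,s))\lesssim M^{-1}(1+s/r)^n\qquad\text{for all }x\in\R^n,\ s>0.
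\end{equation}
For a half-space $H$, let $H^{(r)}$ be the union of the dyadic cubes of side length $r$ contained in $H$. Then
\begin{equation}\label{eqn: inner}
H_\xi\triangle H_\xi^{(r)}\subset T_\xi(C_1r).
\end{equation}

We need three lemmas. The first is the usual sampling argument. Let $\mathcal A$ consist of the functions $(x_i-z)^j(\one_H-\one_{H'})$, where $1\leq i\leq d$, $z\in[0,1]$, $j\in\{0,1,2\}$, $H$ is a half-space, and $H'$ is either a half-space or a set $H^{(r)}$ with $r\leq 1$ a scale.

\begin{lemma}\label{lem: sampling}
The positive measures on $[0,1)^n$ with mass at most $1$ and density at most $N^{2n}$ can be divided into at most $\exp(CM\log N)$ types such that, for $m,\tilde m$ of the same type and all $\phi\in\mathcal A$,
\[
\left|\int\phi\,d(m-\tilde m)\right|\lessapprox\left(\frac1M\int\phi^2\,dm\right)^{\frac12}+\frac1M.
\]
\end{lemma}
\begin{proof}
Half-spaces cut out $O(j^n)$ subsets of any $j$ points, so there are at most $N^C$ sets $H^{(r)}$. Hence there is a family $\mathcal A_0$ of at most $N^C$ functions, bounded by $1$ and constant on the cubes of a grid of mesh $N^{-C}$, which approximates every member of $\mathcal A$ within $N^{-2n-2}$ in $L^1(dx)$. By the density bound, it suffices to treat $\phi\in\mathcal A_0$.

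Draw $M$ independent points from $m$, placing the missing mass at an extra point where all $\phi$ vanish. By Theorem~\ref{Bernstein} and a union bound, some outcome has an empirical measure $\hat m$ for which the stated inequality, with $\hat m$ in place of $\tilde m$, holds for all $\phi\in\mathcal A_0$ and for their squares. The type of $m$ is the list of grid cubes containing these points. If $\tilde m$ has the same type, the inequalities for the squares give
\[
\int\phi^2d\tilde m\lessapprox\int\phi^2d\hat m+\frac1M\lessapprox\int\phi^2dm+\frac1M,
\]
and the triangle inequality finishes the proof.
\end{proof}

The second lemma is a continuous analogue of the fact that the halving segments of a planar point set are short on average, see \cite{EVW}.

\begin{lemma}\label{lem: crossing}
For $m\in\M$ and every scale $w$, we have $\int_\Omega S_\xi(w)\,d\xi\lessapprox w$.
\end{lemma}
\begin{proof}
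Let $\Psi(y):=1/(1+e^{-y})$ and $F(\xi,s):=\int\Psi((s-\ell_\xi)/w)\,dm$. With $\phi:=w^{-1}\Psi'((s-\ell_\xi)/w)$, put
\[
\rho_0:=\int\phi\,dm,\qquad\rho_1:=\int x'\phi\,dm,\qquad\rho_2:=\int|x'|^2\phi\,dm.
\]
Then $\partial_sF=\rho_0$, $\nabla_\xi F=-\rho_1$, and $\dive_\xi\rho_1=-\partial_s\rho_2$. Let $U(y):=\int_0^y(|u-\frac12|+w)^{-1}du$ and $V(\xi):=\int_\R U(F)\rho_1\,ds$, so that $|V|\lessapprox1$. Integrating by parts in $s$,
\[
\dive V=\int_\R U'(F)(\rho_0\rho_2-|\rho_1|^2)\,ds=\int_\R U'(F)\rho_0\left(\min_z\int|x'-z|^2\phi\,dm\right)ds\geq0.
\]
Suppose $S_\xi(w)\geq w$ and $|s-t(\xi)|\leq w$. Then $w\phi$ is comparable to $e^{-|\ell_\xi-t(\xi)|/w}$. Therefore the last minimum is $\gtrsim S_\xi(w)/w$, and
\[
|F-\tfrac12|\lesssim\int e^{-|\ell_\xi-t(\xi)|/w}dm\lesssim w\rho_0,\qquad w\leq S_\xi(w)\lesssim m(T_\xi(w))\lesssim w\rho_0.
\]
This gives $U'(F)\rho_0\gtrsim1/w$, hence $\dive V(\xi)\gtrsim S_\xi(w)/w$. Thus $S_\xi(w)/w\lesssim1+\dive V(\xi)$ for every $\xi$, and the divergence theorem concludes.
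\end{proof}

The third lemma says that a heavy slab around the halving hyperplane rarely contains a gap at that hyperplane. It is a localized form of the Fourier method for projections of measures (see \cite{Mattila}), and it is the only place where $n\geq5$ is needed.

\begin{lemma}\label{lem: nogap}
Let $n\geq5$ and $m\in\M$, let $r\leq1$ be a scale, and let $a$ be dyadic with $1\leq a\leq\theta^{-1/n}$. Put $w_1:=\min\{C_1r,\theta/a\}$, and let $w_0$ be the largest dyadic number not exceeding $\min\{w_1,\epsilon/a\}$. There is a set $E_{a,r}\subset\Omega$ with $|E_{a,r}|\lesssim a^{-3/2}$ such that, if $\xi\in\Omega\setminus E_{a,r}$ and $m_r(T_\xi(w_1))\geq a\theta$, then
\[
m_r(T^\pm_\xi(w))\gtrsim a\theta\,\frac w{w_1}\qquad\text{for both signs and all dyadic }w\in[w_0,w_1].
\]
\end{lemma}
\begin{proof}
Let $0\leq\gamma\leq m_r$, let $J\subset\Omega$ be a cube with center $\xi_J$ and side length $b$, and let $K>0$. The map $(\xi,v)\mapsto(v\xi,v)$ has Jacobian comparable to $K^d$ on $J\times\{K/2\leq|v|\leq K\}$, and it sends this set into
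\[
\mathcal B:=\{(y,v)\mid |v|\leq K,\ |y-v\xi_J|_\infty\leq Kb\}.
\]
A product of Fej\'er kernels gives a nonnegative function that is at least $1$ on $\mathcal B$, and whose Fourier transform is bounded by $C|\mathcal B|$ and supported in the ball of radius $C/(Kb)$. Together with \eqref{eqn: balls}, this yields
\[
\frac1{K|J|}\int_J\int_{K/2\leq|v|\leq K}|\hat\gamma(v\xi,v)|^2\,dv\,d\xi\lesssim|\gamma|\,\Theta(Kb)^2,
\]
where $\Theta(y)^2:=\min\{1,M^{-1}(1+1/(yr))^n\}$. For $\psi\in C_c^\infty(\R)$, Fourier inversion and the inequalities of Cauchy--Schwarz and Minkowski now give
\begin{multline}\label{eqn: fourier}
\left(\frac1{|J|}\int_J\sup_{s\in\R}\left|\int\psi\Bigl(\frac{\ell_\xi-s}w\Bigr)d\gamma\right|^2d\xi\right)^{\frac12}\\
\lesssim|\gamma|^{\frac12}\sum_{K\text{ dyadic}}wK\,\Theta(Kb)\sup_{K/2\leq|v|\leq K}|\hat\psi(wv)|.
\end{multline}
Write $A^\psi_w(\xi):=\int\psi((\ell_\xi-t(\xi))/w)\,dm_r$ and $\bar r:=rM^{1/n}$. In the next three estimates the norms are those of $L^2(\Omega)$, and the constants may depend on $\psi$.

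Take first $J=\Omega$ and $\gamma=m_r$. Since $\Theta(2K)\lesssim M^{-1/2}+\min\{1,(K\bar r)^{-n/2}\}$ and $n>4$, we obtain for all $w>0$,
\begin{align}
\|A^\psi_w\|&\lesssim M^{-\frac12}+w/\bar r,\label{eqn: A1}\\
\|A^\psi_w\|&\lesssim M^{-\frac12}+(w/\bar r)^2\qquad\text{if }\textstyle\int\psi=0.\label{eqn: A2}
\end{align}
Next let $\psi$ be supported in $[-1,1]$, with vanishing moments of orders $0,\dots,n$, and let $w\leq C_1r$ be dyadic. Divide $\Omega$ into cubes $J$ of side length $b:=w/(C_1r)$. By \eqref{eqn: lip}, for $\xi\in J$ we have $T_\xi(w)\subset T_{\xi_J}(2C_1b)\subset T_\xi(3C_1b)$. We may therefore apply \eqref{eqn: fourier} on $J$ with $\gamma$ the restriction of $m_r$ to $T_{\xi_J}(2C_1b)$. As $\Theta(Kb)\lesssim M^{-1/2}(1+1/(wK))^{n/2}$, the sum over $K$ is $\lesssim M^{-1/2}$. Summing over $J$ and then using \eqref{eqn: A1},
\begin{equation}\label{eqn: A3}
\|A^\psi_w\|^2\lesssim\frac1M\int_\Omega m_r(T_\xi(3C_1b))\,d\xi\lesssim\frac1M\left(M^{-\frac12}+\frac w{r\bar r}\right).
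\end{equation}

Fix $\phi^0\in C_c^\infty(\R)$ with $\phi^0\geq\one_{[-1,1]}$, and set $c_0:=\int\phi^0$. Fix $\phi\in C_c^\infty((0,1))$ with integral $1$ and vanishing moments of orders $1,\dots,n$. We treat $T^+_\xi$; for $T^-_\xi$, reflect $\phi$. Put
\[
\rho:=a\theta/w_1\gtrsim\max\{a^2,a\theta/r\}.
\]
Since $w_1/\bar r\lesssim M^{-1/n}$, \eqref{eqn: A2} shows that $|A_{w_1}^{\phi^0-c_0\phi}|\leq a\theta/2$ outside a set of measure
\[
\lesssim(M^{-1}+M^{-4/n})(a\theta)^{-2}\lesssim a^{-2}.
\]
Outside this set, $m_r(T_\xi(w_1))\geq a\theta$ implies $A^\phi_{w_1}(\xi)/w_1\geq\rho/(2c_0)$.

If $w_0<w_1$, then $w_0>\epsilon/(2a)$. Apply \eqref{eqn: A3} to $\psi:=2\phi(2\,\cdot)-\phi$, for which $A^\psi_w/w=A^\phi_{w/2}/(w/2)-A^\phi_w/w$. By Chebyshev's inequality, the sum of $|A^\psi_w|/w$ over dyadic $w\in(w_0,w_1]$ is at most $\rho/(4c_0)$ outside a set of measure
\[
\lesssim\frac1{\rho^2}\left(\frac{M^{-3/2}}{w_0^2}+\frac1{Mw_0r\bar r}\right)
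\lesssim\frac{M^{-1/2}}{\theta a^2}+\frac1{aM^{1+1/n}\epsilon\theta^2}
\leq\frac1{a^2}+\frac{\theta^{\frac{d-3}2-\frac1n}}a.
\]
For $n\geq5$ we have $\theta^{\frac{d-3}2-\frac1n}\leq\theta^{\frac1{2n}}\leq a^{-1/2}$, so this measure is $\lesssim a^{-3/2}$. Outside both exceptional sets, telescoping gives $A^\phi_w(\xi)/w\geq\rho/(4c_0)$ for all dyadic $w\in[w_0,w_1]$. Since $A^\phi_w(\xi)\lesssim m_r(T^+_\xi(w))$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop: entropy}]
\emph{Step 1: reference half-spaces.} To each $m\in\M$ we attach three families, each of $\lessapprox M$ half-spaces. The counting arguments for the first two are due to Dudley \cite{Du78,Du74}.

(a) Take a maximal family of half-spaces with $m(H\triangle H')>M^{-1/n}$ for any two distinct members. If it has $j$ members, some sample of $CM^{1/n}\log (2j)$ points from $m$ distinguishes all of them. Hence $j\lesssim M(\log 2j)^n$, and $j\lessapprox M$. By maximality, every half-space is within $m$-measure $M^{-1/n}$ of a member.

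(b) Choose $\lesssim M$ points $\xi'\in\Omega$ whose images under $\xi\mapsto\xi+\nabla h_m(\xi)$ form a $\theta$-net of the image of $\Omega$, and take the half-spaces $H_{\xi'}$. We have
\[
2\int_{H_\xi\triangle H_{\xi'}}|\ell_\xi-t(\xi)|\,dm=\int\ell_\xi(\chi_\xi-\chi_{\xi'})\,dm\leq\langle\nabla h_m(\xi)-\nabla h_m(\xi'),\xi-\xi'\rangle.
\]
As $4\langle u,v\rangle\leq|u+v|^2$, for every $\xi\in\Omega$ there is a chosen $\xi'$ with
\begin{equation}\label{eqn: dudley}
m\bigl((H_\xi\triangle H_{\xi'})\setminus T_\xi(w)\bigr)\leq\theta^2/w\qquad\text{for all }w>0.
\end{equation}

(c) Let $\Lambda(\xi):=\sum_wS_\xi(w)/w$, summed over all scales. Then $\Lambda\lesssim N^3$, and $\int_\Omega\Lambda\lessapprox1$ by Lemma~\ref{lem: crossing}. Subdivide $\Omega$ dyadically until each cube $I$ satisfies $\int_I\Lambda\leq1/M$. Only cubes of volume $\gtrsim N^{-4}$ are subdivided, and $\lessapprox M$ in each generation, so there are $\lessapprox M$ final cubes. Take the half-spaces $H_{\xi_I}$ at their centers. For $\xi\in I$, put $w_I:=C_1\side(I)$ and $G(\xi):=S_\xi(w_I)/\theta$. By \eqref{eqn: lip}, $H_\xi\triangle H_{\xi_I}\subset T_\xi(w_I)$, and $S_\xi(w_I)\leq S_{\xi'}(2w_I)\leq2w_I\Lambda(\xi')$ for every $\xi'\in I$. Averaging in $\xi'$ gives $G\lesssim(|I|M)^{-(d-1)/d}$ on $I$. Therefore
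\begin{equation}\label{eqn: G}
\int_\Omega G^{q/2}\,d\xi\lessapprox1.
\end{equation}

\emph{Step 2: the classes.} Round each reference half-space to one from a fixed list of $N^C$ half-spaces, with an error of volume at most $N^{-2n-2}$. We record the following data of $m$:
\begin{itemize}
\item the types of $m$ and of each $m_r$, in the sense of Lemma~\ref{lem: sampling};
\item the rounded reference half-spaces, and the cubes that define each $m_r$;
\item to accuracy $N^{-3}$, the number $\int_\Omega h_m$, and the integrals of $1,x_1,\dots,x_d$ against each $m_r$ over each of its cubes and over each rounded half-space.
\end{itemize}
Two measures are in the same class if their records agree. The number of classes is as claimed. By Poincar\'e's inequality, it suffices to prove \eqref{eqn: sup} and \eqref{eqn: Lq} for $\nabla h_{\tilde m}-\nabla h_m$ in $L^\infty$ and $L^q$.

Let $m,\tilde m$ be in the same class. Objects without a tilde refer to $m$. Let $P$ be $1$ or $x_i-z$ with $z\in[0,1]$, and let $H'$ be a reference half-space or $H_\xi^{(r)}$. By the last item of the record, the integrals of $P$ against $m_r-\tilde m_r$ over $H'$ and over $[0,1)^n$ are $O(1/M)$. Thus Lemma~\ref{lem: sampling} gives
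\begin{equation}\label{eqn: basic}
\left|\int P\chi_\xi\,d(m_r-\tilde m_r)\right|^2\lessapprox\frac1M\int_{H_\xi\triangle H'}P^2\,dm_r+\frac1{M^2}.
\end{equation}
Define
\[
\delta(\xi):=\left|\int\chi_\xi\,d(m-\tilde m)\right|+\left|\int x'\chi_\xi\,d(m-\tilde m)\right|.
\]
For every $z\in\R^d$,
\begin{equation}\label{eqn: split}
\nabla h_{\tilde m}(\xi)-\nabla h_m(\xi)=\int(x'-z)\chi_\xi\,d(\tilde m-m)+\int(x'-z)(\tilde\chi_\xi-\chi_\xi)\,d\tilde m.
\end{equation}
The function $\tilde\chi_\xi-\chi_\xi$ does not change sign, so
\begin{equation}\label{eqn: moved}
\int|\tilde\chi_\xi-\chi_\xi|\,d\tilde m=\left|\int\chi_\xi\,d(\tilde m-m)\right|\leq\delta(\xi).
\end{equation}
In particular $|\nabla h_{\tilde m}-\nabla h_m|\lesssim\delta$. Using \eqref{eqn: basic} with the family (a) and summing over $r$, we find $\delta^2\lessapprox M^{-1-1/n}$. This proves \eqref{eqn: sup}.

\emph{Step 3: points of large discrepancy.} Let $n\geq5$. For dyadic $a\geq1$ and a scale $r\leq 1$, let $w_1(a,r):=\min\{C_1r,\theta/a\}$. We use \eqref{eqn: basic} with \eqref{eqn: inner} if $w_1=C_1r$, and with \eqref{eqn: dudley} otherwise. This gives $\Gamma\lessapprox1$ such that, for all $\xi$ and $a$,
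\[
\delta(\xi)^2\leq\Gamma M^{-1-\frac1n},\qquad\delta(\xi)^2\leq\frac\Gamma M\left(a\theta+\max_rm_r\bigl(T_\xi(w_1(a,r))\bigr)\right).
\]
Where $\delta^2\lessapprox\epsilon^2$ there is nothing to prove. So consider $\xi$ with
\[
2\Gamma a\epsilon^2\leq\delta(\xi)^2<4\Gamma a\epsilon^2
\]
for a dyadic $a\geq(\log N)^{C_2}$, where $C_2$ is a large constant. Then $a\leq\theta^{-1/n}$, and $m_r(T_\xi(w_1))\geq a\theta$ for some $r$. The points of this kind that lie in $E_{a,r}$ contribute $\lessapprox\epsilon^qa^{q/2}a^{-3/2}\leq\epsilon^q$ to $\int\delta^q$, and there are $\lessapprox1$ pairs $(a,r)$. We may therefore assume $\xi\notin E_{a,r}$. We drop the subscript $\xi$.

By Lemma~\ref{lem: nogap}, for dyadic $w$,
\begin{equation}\label{eqn: masses}
m(T(w))\gtrsim a^2w\quad\text{if }w_0\leq w\leq w_1,\qquad m(T(w))\geq a\theta\quad\text{if }w\geq w_1,
\end{equation}
and $m(T^\pm(w_0))\gtrsim\min\{a\theta,a\epsilon\}=a\epsilon$. Since $\delta\lessapprox\epsilon\sqrt a$ and $1/M\leq\epsilon$, Lemma~\ref{lem: sampling} gives $\tilde m(T^\pm(w_0))>\delta$ if $C_2$ is large. On the other hand, $|\tilde m(H_\xi)-\frac12|\leq\delta/2$. Hence the median $\tilde t(\xi)$ lies within $w_0$ of $t(\xi)$, and $\tilde\chi-\chi$ is supported in $T(w_0)$.

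Let $z_w$ be the mean of $x'$ over $T(w)$ with respect to $m$, which is the minimizer in $S(w)$. We take $z=z_{w_0}$ in \eqref{eqn: split}. Note that $S(w_0)\leq\epsilon\Lambda/a$ and $\delta\lessapprox\theta$. By the Cauchy--Schwarz inequality, \eqref{eqn: moved}, and Lemma~\ref{lem: sampling}, the square of the second term of \eqref{eqn: split} is
\[
\lesssim\delta\int_{T(w_0)}|x'-z_{w_0}|^2\,d\tilde m\lessapprox\delta\left(S(w_0)+\frac1M\right)\lessapprox\epsilon^2\left(\frac\Lambda{\sqrt a}+1\right).
\]
For the first term, let $I\ni\xi$ be the cube from (c) and $w_2:=\max\{w_0,w_I\}$. By \eqref{eqn: basic} with $H'=H_{\xi_I}$,
\[
\left|\int(x'-z_{w_2})\chi\,d(\tilde m-m)\right|^2\lessapprox\frac{S(w_2)}M+\frac1{M^2}\leq\epsilon^2\left(G+\frac\Lambda a+1\right).
\]
Replacing $z_{w_2}$ by $z_{w_0}$ changes this integral by at most $\delta|z_{w_2}-z_{w_0}|$. For dyadic $w$ with $w_0\leq w<w_2$, Jensen's inequality and \eqref{eqn: masses} give
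\[
|z_w-z_{2w}|^2\leq\frac{S(2w)}{m(T(w))}\lesssim\frac\Lambda{a^2}+\frac Ga,
\]
where we use $S(2w)\leq2w\Lambda$ if $w\leq w_1$, and $S(2w)\leq S(w_I)=\theta G$ otherwise. Thus $\delta^2|z_{w_2}-z_{w_0}|^2\lessapprox\epsilon^2(\Lambda/a+G)$. Combining these estimates with the bound by $\delta$,
\[
|\nabla h_{\tilde m}-\nabla h_m|^2\lessapprox\epsilon^2\min\left\{a,\,1+G+\frac\Lambda{\sqrt a}\right\}\leq\epsilon^2\left(1+G+\Lambda^{\frac23}\right).
\]
Since $q\leq3$, the estimate \eqref{eqn: Lq} follows from \eqref{eqn: G} and $\int_\Omega\Lambda\lessapprox1$.
\end{proof}

\section{Existence of good directions on the sphere}
\begin{proof}[Proof of Theorem~\ref{thm: upper}]
We may assume that $k$ is large, and we set $N:=k^d$. The sphere is covered, up to overlaps of measure zero, by the $2n$ sets $\pm O_i\,\omega(\Omega)$, where $O_1,\dots,O_n$ are the cyclic permutations of the coordinates. In each of these charts, $\sigma_{n-1}$ has density proportional to $(1+|\xi|^2)^{-n/2}$. Let $\Phi:[0,1]^d\to\Omega$ be the Knothe--Rosenblatt map from Lebesgue measure to the normalization of this density. It is a diffeomorphism, smooth up to the boundary.

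Divide $[0,1]^d$ into $N$ cubes $Q_j$ of side length $1/k$, with centers $y_j$. The sets $\pm O_i\,\omega(\Phi(Q_j))$, with common boundary points assigned arbitrarily, form an equal area partition into $L$ sets of diameter $\lesssim1/k$. Let $U_j$ be independent and uniformly distributed on $Q_j-y_j$. We choose the points
\[
O_i\,\omega(\Phi(y_j+U_j))\quad\text{and}\quad-O_i\,\omega(\Phi(y_j-U_j)),\qquad1\leq i\leq n,\ 1\leq j\leq N.
\]
For a Lipschitz function $u$ on $[0,1]^d$, define
\[
Y_j(u):=\frac{u(y_j+U_j)+u(y_j-U_j)}2-N\int_{Q_j}u,\qquad X(u):=\frac1N\sum_{j=1}^NY_j(u),
\]
and let $g_m:=((1+|\cdot|^2)^{-1}h_m)\circ\Phi$. Spreading a probability measure $m$ on $[0,1)^n$ uniformly over the cubes of a grid of mesh $N^{-2}$ gives an element of $\M$, and changes $h_m$ by $O(N^{-2})$ on $\Omega$. Hence, by \eqref{eqn: chart} and Lemma~\ref{lem: reduction}~(1),
\[
\E\left(\frac1L\sum_{l=1}^L\delta_{\omega_l}\right)\lesssim\sup_{m\in\M}|X(g_m)|+N^{-2}.
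\]

Let $\Pi$ denote averaging over the cubes $Q_j$. The variables $Y_j(u)$ are independent and centered, and they vanish when $u$ is affine on $Q_j$. By Poincar\'e's inequality,
\begin{equation}\label{eqn: variance}
|Y_j(u)|\lesssim k^{-1}\|\nabla u\|_\infty,\qquad\frac1N\sum_j\mathbb EY_j(u)^2\lesssim k^{-2}\|\nabla u-\Pi\nabla u\|_2^2.
\end{equation}
The functions $h_m$ are convex and uniformly Lipschitz on $\R^d$, and uniformly bounded on $\Omega$. So the fields $\nabla g_m$ are bounded in $L^\infty$ and in $BV$, and
\begin{equation}\label{eqn: BV}
\|\nabla g_m-\Pi\nabla g_m\|_1\lesssim k^{-1}.
\end{equation}

For $0\leq i\leq i_0:=\lfloor\log_2k\rfloor$, apply Proposition~\ref{prop: entropy} with $\theta=2^{-i}$ and $M_i:=2^{id}$, and fix a representative of each class. Let $g^{(i)}$ be the function associated with the representative of the class of $m$. Put $g^{(-1)}:=0$ and $u_i:=g^{(i)}-g^{(i-1)}$. As $m$ varies, $u_i$ takes at most $\exp(CM_i(\log N)^C)$ values, and $\|\nabla u_i\|_\infty\lessapprox M_i^{-1/2-1/(2n)}$. Let $v_i:=\nabla u_i-\Pi\nabla u_i$. If $n\geq5$, then H\"older's inequality, \eqref{eqn: BV}, and \eqref{eqn: Lq} give
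\[
\|v_i\|_2\leq\|v_i\|_1^{\frac1n}\|v_i\|_q^{1-\frac1n}\lessapprox k^{-\frac1n}M_i^{-\frac12}.
\]
If $n=3,4$, then \eqref{eqn: sup} gives instead
\[
\|v_i\|_2\leq\|v_i\|_1^{\frac1{n+1}}\|v_i\|_\infty^{\frac n{n+1}}\lessapprox k^{-\frac1{n+1}}M_i^{-\frac12}.
\]
Set $\alpha:=1/n$ in the first case and $\alpha:=1/(n+1)$ in the second. By Theorem~\ref{Bernstein}, \eqref{eqn: variance}, and a union bound, with probability at least $1-1/L$ we have, for all $i$ and all $m\in\M$,
\[
|X(u_i)|\lessapprox k^{-1}\left(\sqrt{\frac{M_i}N}\,\|v_i\|_2+\frac{M_i}N\|\nabla u_i\|_\infty\right)\lessapprox k^{-1}N^{-\frac12}\left(k^{-\alpha}+N^{-\frac1{2n}}\right).
\]
Moreover $|X(g_m-g^{(i_0)})|\lessapprox k^{-1}N^{-1/2-1/(2n)}$ always holds, by \eqref{eqn: sup} and \eqref{eqn: variance}. Since $d\geq2$, we have $N^{-1/(2n)}\leq k^{-\alpha}$. Summing over $i$ yields
\[
\sup_{m\in\M}|X(g_m)|\lessapprox N^{-\frac12}k^{-1-\alpha},
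\]
which is the claimed bound.
\end{proof}

\section{The lower bound for arbitrary directions}
The idea is to perturb a uniform measure by $d$ pieces that oscillate at the spacing of the directions, and by one slower piece that is adapted to their positions. The median multiplies these perturbations together. We use the following estimate.
\begin{theorem}[\cite{Bonami}]\label{Bonami}
A polynomial $P$ of degree $d$ in independent uniform signs satisfies $(\mathbb E|P|^s)^{1/s}\leq(s-1)^{d/2}(\mathbb EP^2)^{1/2}$ for all $s\geq2$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm: lower}]
We may assume that $\eta$ is small and that $L$ is large depending on $n$ and $\eta$. After a rotation, no atom of $\tau$ has last coordinate zero. Let $\varpi$ be the image of $\tau-\sigma_{n-1}$ under $\pm\omega(\xi)\mapsto\xi$, multiplied by $(1+|\xi|^2)^{-1}$. This signed measure has total variation at most $2$. Apart from at most $L$ atoms it has a density, which is at most $-c$ on $\Omega$. By \eqref{eqn: chart}, Lemma~\ref{lem: reduction}~(2), and scaling,
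\begin{equation}\label{eqn: test}
\left|\int h_m\,d\varpi\right|\lesssim\E(\tau)
\end{equation}
for all positive measures $m$ of mass at most $C$ supported in the ball of radius $C$.

\emph{Step 1: the slow perturbation.} Let $J:=6n^2$. Choose $\Psi\in C_c^\infty((-1,1))$ with $\Psi(0)=1$ and vanishing moments of orders less than $J$. Choose $\zeta\in C_c^\infty(\{1/2<|x'|<1\})$ with integral $1$, and define
\[
W(y,s):=\int_{\R^d}\zeta(x')\Psi(s-\langle x',y\rangle)\,dx'.
\]
Since $\Psi$ is the $J$th derivative of a compactly supported function, integration by parts gives
\begin{equation}\label{eqn: decay}
|\partial_s^iW(y,s)|\leq C_i(1+|y|)^{-J}\qquad\text{for all }i\geq0.
\end{equation}
Also $W(y,s)=0$ for $|s|>|y|+1$, and there is $c_1\in(0,1/2)$ with $W(y,0)\geq1/2$ for $|y|_\infty\leq c_1$.

Let $K$ be the smallest integer such that $k:=K^{n/2}$ satisfies $k^d\geq4c_1^{-d}L$. Then $k^d$ is comparable to $L$, $k/K$ is large, and $K^{d-J}\leq L^{-10}$. Let $\xi_j$ run over the $K^d$ points of $K^{-1}\Z^d\cap[0,1)^d$. The cubes $\xi_j+K^{-1}[-c_1,c_1]^d$ are disjoint and lie in $\Omega$. Each contains at least $(c_1k/K)^d$ of the cells $k^{-1}(\iota+[0,1)^d)$, $\iota\in\Z^d$. Let $A_j$ be the set of indices of those cells in the $j$th cube that contain no atom of $\varpi$. By the choice of $K$, at least half of the indices $j$ satisfy $|A_j|\geq\frac12(c_1k/K)^d$. All sums over $j$ below are restricted to these.

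Fix a nonzero, nonnegative $b\in C_c^\infty((0,1))$. Let $\varepsilon_{i,l}$, for $1\leq i\leq d$ and $l\in\Z$ with $|l|\leq2k$, be independent uniform signs, and put
\[
b_i(y):=\sum_l\varepsilon_{i,l}\,b(y-l),\qquad Y_j:=|A_j|^{-\frac12}\sum_{\iota\in A_j}\prod_{i=1}^d\varepsilon_{i,\iota_i}.
\]
The variables $Y_j$ are orthonormal. Define
\[
u(x):=K^{-\frac{d-1}2}\zeta(x')\sum_jY_j\Psi'(K\ell_{\xi_j}(x)),\qquad\mathcal Y(\xi,s):=\sum_jY_jW(K(\xi-\xi_j),Ks).
\]
Integrating first in $x_n$ shows that $\int_{\{\ell_\xi\leq s\}}u\,dx=k^{-1}\mathcal Y(\xi,s)$. The random variable
\[
Z:=\int\mathcal Y(\xi,0)\prod_{i=1}^db_i(k\xi_i)\,d\varpi(\xi),
\]
where $\xi_i$ inside $b_i$ denotes the $i$th coordinate of $\xi$, satisfies
\[
\mathbb EZ=\sum_j|A_j|^{-\frac12}\sum_{\iota\in A_j}\int W(K(\xi-\xi_j),0)\prod_{i=1}^db(k\xi_i-\iota_i)\,d\varpi
\leq-c\left(\frac Kk\right)^{\frac d2}.
\]
Indeed, each cell with $\iota\in A_j$ contains no atom, so each integral is at most $-ck^{-d}$.

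For $|x'|\geq1/2$, only $O(K^{d-1})$ indices $j$ satisfy $|\ell_{\xi_j}(x)|\leq1/K$. Hence $\mathbb Eu(x)^2\lesssim1$. The function $u$ is always $L^C$-Lipschitz with bounded support, and $|Z|\leq L^C$. By Theorem~\ref{Bonami} and a union bound over a fine net, the probability that $\|u\|_\infty$ or some $|Y_j|$ exceeds $L^\eta$ decays faster than every power of $L$. We can therefore fix signs with
\begin{equation}\label{eqn: signs}
\|u\|_\infty\leq L^\eta,\qquad\max_j|Y_j|\leq L^\eta,\qquad|Z|\gtrsim(K/k)^{\frac d2}.
\end{equation}

\emph{Step 2: a family of measures.} Let $m_0$ be the sum of Lebesgue measure on $\Omega\times[-10n,10n]$ and length measure on the segments $\{x'\}\times[-10n,10n]$ for $x'\in\{0,\pm e_1,\dots,\pm e_d\}$. Fix $b_n\in C_c^\infty((-1,1))$ equal to $y^d$ near $0$. We define signed measures of total mass zero as follows:
\begin{itemize}
\item $\gamma_0:=L^{-\eta}u\,dx$;
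\item for $1\leq i\leq d$, $\gamma_i$ has density $-b_i'(-kx_n)$ on the segment over $e_i$;
\item $\gamma_n$ has density $b_n'(kx_n)$ on the segment over $0$.
\end{itemize}
For $\lambda=(\lambda_0,\dots,\lambda_n)$ with $|\lambda|\leq c$, the measure $m_\lambda:=m_0+\sum_{i=0}^n\lambda_i\gamma_i$ is positive. We have $\gamma_i\{\ell_\xi\leq s\}=k^{-1}p_i(\xi,ks)$, where
\[
p_0(\xi,y)=L^{-\eta}\mathcal Y(\xi,y/k),\quad p_i(\xi,y)=b_i(k\xi_i-y)\ \ (1\leq i\leq d),\quad p_n(\xi,y)=b_n(y).
\]
By \eqref{eqn: decay} and \eqref{eqn: signs}, these functions and each of their $y$-derivatives are bounded uniformly in $\xi$ and $L$.

Let $|\xi|_\infty\leq2$. For $|s|\leq1$ we have $m_0\{\ell_\xi\leq s\}=\frac12|m_0|+\kappa s$, where $\kappa:=2^d+2d+1$. So, after decreasing $c$, the median of $\ell_\xi$ under $m_\lambda$ is $y_\lambda/k$, where $y_\lambda$ is the unique solution of
\[
\kappa y+\sum_{i=0}^n\lambda_ip_i(\xi,y)=0.
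\]
By the implicit function theorem, $y_\lambda$ is smooth in $\lambda$, with uniform bounds on each derivative. Differentiating the last expression in \eqref{eqn: h} gives
\[
\partial_{\lambda_i}h_{m_\lambda}(\xi)=\left.\partial_{\lambda_i}h_{m_\lambda}(\xi)\right|_{\lambda=0}+2k^{-2}\int_0^{y_\lambda}p_i(\xi,y)\,dy.
\]
Thus every $\lambda$-derivative of $h_{m_\lambda}(\xi)$ is bounded uniformly in $L$ and $|\xi|_\infty\leq2$. For $i=n$ and small $\lambda$, the last integral equals $y_\lambda^n/n$. Since $y_\lambda=-\kappa^{-1}\sum_{i=0}^d\lambda_ip_i(\xi,0)+O(|\lambda|^2)$, we conclude that
\begin{equation}\label{eqn: product}
\left.\partial_{\lambda_0}\cdots\partial_{\lambda_n}h_{m_\lambda}(\xi)\right|_{\lambda=0}=2\,d!\,(-\kappa)^{-n}k^{-2}\prod_{i=0}^dp_i(\xi,0).
\end{equation}

\emph{Step 3: conclusion.} Let $\lambda':=(0,\lambda_1,\dots,\lambda_n)$ and
\[
E(\lambda):=\int_{\{|\xi|_\infty\leq2\}}(h_{m_\lambda}-h_{m_{\lambda'}})\,d\varpi.
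\]
For $|\xi|_\infty>2$, it follows from \eqref{eqn: h}, \eqref{eqn: decay}, and the support of $W$ that
\[
|h_{m_\lambda}(\xi)-h_{m_{\lambda'}}(\xi)|+|p_0(\xi,0)|\lesssim K^d(K|\xi|)^{-J}|\xi|\lesssim L^{-10}.
\]
Hence $\sup_{|\lambda|\leq c}|E|\lesssim\E(\tau)+L^{-10}$ by \eqref{eqn: test}. On the other hand, \eqref{eqn: product} and \eqref{eqn: signs} give
\[
|\partial_{\lambda_0}\cdots\partial_{\lambda_n}E(0)|\gtrsim k^{-2}\left(L^{-\eta}|Z|-CL^{-10}\right)\gtrsim L^{-\eta}k^{-2-\frac d2+\frac dn}\gtrsim L^{-\beta_n-\eta}.
\]
Each norm $\|E\|_{C^j}$ on the ball $\{|\lambda|\leq c\}$ is bounded independently of $L$. The interpolation inequality $\|E\|_{C^{n+1}}\leq C_j\|E\|_{C^0}^{1-(n+1)/j}\|E\|_{C^j}^{(n+1)/j}$, with $j\geq(n+1)/\eta$, therefore yields
\[
L^{-\beta_n-\eta}\leq C_{n,\eta}\left(\E(\tau)+L^{-10}\right)^{1-\eta}.
\]
Since $\eta>0$ is arbitrarily small, the theorem follows.
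\end{proof}

\begin{remark}
By Lemma~\ref{lem: reduction}~(2) and approximation, Theorem~\ref{thm: lower} remains true if the supremum defining $\E(\tau)$ is taken only over finitely supported $\mu$ and over $\nu$ with at most two atoms.
\end{remark}

\end{document}
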